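# Limits to the Uniform Validity of an Empirical Error Criterion for Multivariate Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marron (*J. Multivariate Anal.* **19** 1–13) proved that Wegman's empirical error criterion is equivalent to the mean integrated square error (MISE) along nonrandom bandwidth sequences, with no smoothness required of the kernel. This paper determines how far that result can be made uniform in the bandwidth, for Hölder continuous densities, bounded weights and compactly supported kernels. A continuous kernel is constructed with the following property. If the density is bounded away from zero where the weight is positive, then almost surely, for large $n$, the criterion is *exactly zero* somewhere in every interval $[h,(1+1/n)h]\subset[n^{-1/d+\delta},n^{-\delta}]$, while the integrated square error remains uniformly equivalent to MISE. For kernels with modulus of continuity $(\log 1/t)^{-\alpha}$, $0<\alpha<1/2$, uniform equivalence holds on an interval of Marron's bandwidths if $n^{2\alpha}\inf\mathrm{MISE}\to\infty$. For one such kernel this condition is also necessary. For densities with bounded continuous second derivatives and bandwidths of order $n^{-1/(d+4)}$, the critical exponent is $\alpha=2/(d+4)$.

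*Key words and phrases:* Kernel estimator, empirical error criterion, uniformity in bandwidth, Kronecker's theorem, space-filling curve.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$. Write $K_h(x)=h^{-d}K(x/h)$, and let

$$\hat f(x,h)=n^{-1}\sum_{i=1}^nK_h(x-X_i).$$

For a weight function $w\ge0$, three measures of the error of $\hat f$ are

$$\mathrm{ISE}(h)=\int[\hat f(x,h)-f(x)]^2w(x)f(x)\,dx,$$

its mean $M(h)=\mathrm{MISE}(h)$, and the empirical criterion of Wegman [16],

$$\mathrm{ASE}(h)=n^{-1}\sum_{j=1}^n[\hat f(X_j,h)-f(X_j)]^2w(X_j).$$

Extending work of Hall [5], Marron [8] proved that $\mathrm{ASE}(h)/M(h)\to1$ in probability for every nonrandom sequence with $h\to0$ and $nh^d\to\infty$. His conditions restrict only the size of the kernel.

When the bandwidth is chosen from the data, the convergence is needed uniformly in $h$. Marron and Härdle [9] obtained almost sure uniformity over sets of polynomially many smoothing parameters. In the present setting these lie in $[n^{-1/d+\delta},n^{-\delta}]$. The passage from such sets to intervals uses Hölder continuity of the kernel, as in Härdle and Marron [6]. Related results also restrict the kernel. Stone [14] assumes Hölder continuity, while Nolan and Pollard [10], Einmahl and Mason [4], and Portier [11] use conditions of Vapnik–Chervonenkis type. These are all sufficient conditions. They leave open whether the regularity that is absent from [8] is really needed for uniformity.

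It is shown here that continuity is not enough, and that the failure can be complete. For one fixed continuous kernel, under the conditions of Theorem 1, a relative change of at most $1/n$ in the bandwidth makes $\hat f$ agree exactly with $f$ at every observation that carries weight. Wegman's criterion then reports a perfect estimate, although the integrated square error has not changed to first order. Theorems 2 and 3 locate the boundary, which lies at a logarithmic modulus of continuity. The positive half weakens the Hölder condition on the kernel to this modulus, and allows $nh^d$ to diverge arbitrarily slowly.

Two old ideas lie behind the example. One is that the family $\sin(tx)$ has infinite Vapnik–Chervonenkis dimension (see [15]). The other is Schoenberg's [12] construction of a space-filling curve from a series of periodic trapezoids. The difficulty here is that $\hat f(X_j,h)$ involves the data only through differences, and that a single symmetric kernel has to work for every density and all large sample sizes. The positive results use standard decoupling and chaining techniques (see [3, 7]).

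## 2. Assumptions and Statement of Theorems

The following conditions are in force throughout.

(K.1) $K$ is bounded and compactly supported, and $\int K=1$.

(f.1) $f$ is Hölder continuous on $\mathbb R^d$, with some exponent $\beta\in(0,1]$.

(w.1) $w$ is nonnegative and bounded, and $\int f^2w>0$.

(h.1) The bandwidth ranges over $H_n=[a_n,b_n]$, where $na_n^d\to\infty$, $b_n\to0$, and $b_n\ge(1+1/n)a_n$ for large $n$.

By (f.1), $f$ is bounded and vanishes at infinity. Hence the theorem of [8] applies to every nonrandom sequence $h\in H_n$, including in all the examples below. The next condition is used only where it is mentioned.

(w.2) $f$ is bounded away from zero on $\{w>0\}$.

**THEOREM 1.** *There is a continuous, symmetric, compactly supported probability density $K$ with the following property. Let $f$ and $w$ satisfy* (f.1), (w.1), *and* (w.2), *and let $H_n=[n^{-1/d+\delta},n^{-\delta}]$, where $0<\delta<1/(2d)$. Then for some $c>0$, almost surely:*

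(a) *for all large $n$, every interval $[h,(1+1/n)h]\subset H_n$ contains bandwidths $h'$ and $h''$ with*

$$\mathrm{ASE}(h')=0,\qquad \mathrm{ASE}(h'')\ge c(\log n)^{-4};$$

(b) $\sup_{h\in H_n}|\mathrm{ISE}(h)/M(h)-1|\to0$.

On this range $M$ is bounded by a negative power of $n$, so the criterion fails in both directions. The kernel may be taken as close as desired, in the supremum norm, to the Epanechnikov kernel.

For $\alpha>0$, let $\mathcal K_\alpha$ be the class of kernels that satisfy (K.1) and, for some $C$,

$$|K(u)-K(v)|\le C\left(\log\frac1{|u-v|}\right)^{-\alpha},\qquad 0<|u-v|\le\tfrac12 .$$

These classes shrink as $\alpha$ grows, and a Hölder continuous kernel belongs to all of them. Put

$$\Delta_n=\sup_{h\in H_n}|\mathrm{ASE}(h)/M(h)-1|.$$

**THEOREM 2.** *Let $0<\alpha<1/2$, assume* (f.1), (w.1), *and* (h.1), *and consider the condition*

$$n^{2\alpha}\inf_{h\in H_n}M(h)\to\infty.\tag{2.1}$$

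(a) *If $K\in\mathcal K_\alpha$ and* (2.1) *holds, then $\Delta_n\to0$ almost surely.*

(b) *There is a symmetric probability density $K\in\mathcal K_\alpha$, depending only on $\alpha$ and $d$, for which $\Delta_n\to0$ in probability only if* (2.1) *holds.*

**THEOREM 3.** *Assume* (f.1) *and* (w.1), *let $f$ have bounded continuous second derivatives, and let $H_n=[an^{-1/(d+4)},bn^{-1/(d+4)}]$, where $0<a<b$.*

(a) *If $\alpha>2/(d+4)$, then $\Delta_n\to0$ almost surely for every $K\in\mathcal K_\alpha$.*

(b) *If $\alpha=2/(d+4)$, there is a symmetric probability density $K\in\mathcal K_\alpha$ for which $\Delta_n$ does not tend to zero in probability.*

(c) *If $0<\alpha<2/(d+4)$, there is a symmetric probability density $K\in\mathcal K_\alpha$ for which, under* (w.2), *the following hold almost surely: $\min_{H_n}\mathrm{ASE}=0$ for all large $n$, $\max_{H_n}\mathrm{ASE}/M\to\infty$, and $\mathrm{ISE}/M\to1$ uniformly on $H_n$.*

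*The kernels in* (b) *and* (c) *depend only on $\alpha$ and $d$.*

No positive result is claimed for ranges on which $\inf nM(h)$ grows more slowly than every power of $n$.

## 3. Proof of Theorem 1

Below, $c$ and $C$ are positive constants that do not depend on $n$, $h$, or the indices $k,p,q$. Let $B_h=K_h*f-f$. Then $M=V+S$, where $S(h)=\int B_h^2wf$ and

$$V(h)=n^{-1}\int\operatorname{var}K_h(x-X_1)\,w(x)f(x)\,dx=\frac{\int K^2\int f^2w+o(1)}{nh^d}\tag{3.1}$$

uniformly on $H_n$. In particular $M(h)\ge c/(nh^d)\ge c/n$. By (f.1), $\sup|B_h-B_{h'}|\le C|h-h'|^\beta$. Hence, for any fixed $c>0$, uniformly over $h,h'\in H_n$ with $|\log(h/h')|\le\exp(-n^c)$,

$$\sup|B_h-B_{h'}|=o(n^{-1/2}),\qquad M(h')/M(h)\to1.\tag{3.2}$$

The kernel will be built from a periodic function that acts as an addition table. A *label* is a triple consisting of a *color* in $(\mathbb Z/9\mathbb Z)^d$, a *group* in $\{1,\dots,36\}$, and a *score* in $\frac1{36}\mathbb Z\cap[-\frac32,\frac32]$. Number the labels $\ell=1,\dots,L$, let $s_\ell$ be the score of $\ell$, and put $\theta_\ell=2^{\ell-L-2}$. The $\theta_\ell$ form a Sidon set [13]: the differences $\theta_\ell-\theta_{\ell'}$, $\ell\ne\ell'$, are distinct. They are nonzero multiples of $2^{-L-1}$ in $(-\frac14,\frac14)$.

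Let $\phi$ be the trapezoid that equals 1 on $[-1,1]$, vanishes outside $[-2,2]$, and is linear in between. For $0<\eta\le\eta_*=2^{-L-3}$, let $g_\eta$ have period 1, with

$$g_\eta(x)=\sum(s_\ell+s_{\ell'})\,\phi\left(\frac{x-\theta_\ell+\theta_{\ell'}}\eta\right),\qquad|x|\le\tfrac12.$$

The sum is over ordered pairs of distinct labels of the same color. The trapezoids do not overlap. Thus $g_\eta$ is even, is bounded by 3, has Lipschitz constant at most $3/\eta$, and vanishes outside a fraction $4L^2\eta$ of each period. It has mean zero because the set of scores is symmetric. If $x$ and $x'$ are within $\eta/2$ of $\theta_\ell$ and $\theta_{\ell'}$ modulo 1, then

$$g_\eta(x-x')=\begin{cases}s_\ell+s_{\ell'}&\text{if $\ell\ne\ell'$ have the same color,}\\0&\text{otherwise.}\end{cases}\tag{3.3}$$

Let $K_0$ be a symmetric, Lipschitz, compactly supported probability density with $K_0(0)>0$. Choose $r\in(0,1]$ so that $K_0\ge K_0(0)/2$ on $[-2r,2r]^d$, and put $\psi(u)=\prod_{i=1}^d\phi(u_i/r)$. For $k\ge1$, take amplitudes $\varepsilon_k$ and widths $\eta_k$ from one row of the following table, in which $0<\alpha<\alpha'<1/2$.

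| Choice | $\varepsilon_k$ | $\eta_k$ | Used in |
|---|---|---|---|
| I | $\tau(k+3)^{-2}$ | $\eta_*2^{-k^2}$ | Theorem 1 |
| II | $\tau2^{-\alpha k}$ | $\eta_*$ | Theorem 2(b) |
| III | $\tau2^{-\alpha'k}$ | $\eta_*2^{-k^2}$ | Theorem 3(c) |

Here $\tau>0$ is any number for which $\sum\varepsilon_k\le K_0(0)/6$. In each case $\varepsilon_{k+1}\ge\varepsilon_k/2$. Define

$$T_k=(2/\eta_k)^{2^{k+2}},\qquad\lambda_k=T_k^4/r,$$

$$K(u)=K_0(u)+\psi(u)\sum_{k=1}^\infty\varepsilon_k\,g_{\eta_k}(\lambda_ku_1).\tag{3.4}$$

Let $K^{[k]}$ be obtained by keeping only the terms of the series with index less than $k$.

Each term of the series contributes zero to $\int K$. Indeed, $\phi(\cdot/r)$ is a superposition of indicators of intervals of length $r$, and $r\lambda_k$ is an integer. So $K$ and the $K^{[k]}$ are continuous symmetric probability densities, with a common bound and a common compact support. Since $T_{k-1}\le T_k^{1/2}$,

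$$\operatorname{Lip}(K^{[k]})\le C\lambda_{k-1}/\eta_{k-1}\le CT_k^{5/2},\qquad k\ge2.\tag{3.5}$$

Put $k(n)=\lceil\log_2n\rceil$, and let $\tilde f$ be the estimator with kernel $K^{[k(n)]}$. Set $c_0=(r/4)^d/4$ and $\rho_n=c_0\varepsilon_{k(n)}$. Theorem 1 will follow from two results. The first says that, as the bandwidth crosses an exponentially short interval, the vector of fitted values fills a solid box.

**THEOREM 4.** *Let $K$ be given by* (3.4). *Assume* (f.1), *and let $\kappa>0$ and $b_n\to0$. Almost surely, the following holds for all large $n$ and all $h\le b_n$ with $nh^d\ge(\log n)^2$. If*

$$|y_j-\tilde f(X_j,h)|\le\rho_nf(X_j)\quad\text{for all }j\in J_\kappa=\{j\le n:f(X_j)\ge\kappa\},$$

*then there is an $h'\in[(1-e^{-n})h,h]$ with $\hat f(X_j,h')=y_j$ for all $j\in J_\kappa$.*

**THEOREM 5.** *Assume* (K.1), (f.1), (w.1), *and* (h.1). *Suppose that $\inf_{H_n}nM\ge n^\gamma$ for some $\gamma\in(0,1)$ and all large $n$, and put $m=n^{\gamma/8}$. If $\Gamma_n\subset H_n$ is a nonrandom set of at most $e^{2m}$ points, then $\mathrm{ASE}/M\to1$ and $\mathrm{ISE}/M\to1$ uniformly on $\Gamma_n$, almost surely.*

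To prove Theorem 1(a), use Choice I, so that $\rho_n\ge c(\log n)^{-2}$. Take a geometric grid in $H_n$ with ratio $1+1/(3n)$. It has $O(n\log n)$ points. Each interval in (a) contains $[(1-e^{-n})h_0,h_0]$ for some grid point $h_0$. Apply Bernstein's inequality conditionally on $X_j$, and then the Borel–Cantelli lemma. Almost surely, for large $n$ and all grid points,

$$\max_{j\le n}|\tilde f(X_j,h_0)-f(X_j)|\le C\left(\frac{\log n}{nh_0^d}\right)^{1/2}+Ch_0^\beta=o(\rho_n).\tag{3.6}$$

By (w.2), $\{w>0\}\subset\{f\ge\kappa\}$ for some $\kappa>0$. Theorem 4 with $y_j=f(X_j)$ gives $\mathrm{ASE}(h')=0$. With $y_j=(1+\rho_n/2)f(X_j)$ it gives

$$\mathrm{ASE}(h'')=\frac{\rho_n^2}{4n}\sum_jf(X_j)^2w(X_j)\sim\frac{\rho_n^2}4\int f^3w.\tag{3.7}$$

This proves (a).

For (b), Theorem 5 applies with $\gamma=\delta d/2$. Let $\Gamma_n$ be a grid of mesh $e^{-m}$ in $\log h$, and put $k=\lfloor(\log n)^{2/3}\rfloor$. Then

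$$\|K-K^{[k]}\|_{L^2}\le C\eta_k^{1/2}=O(n^{-2}),\qquad\log T_k=n^{o(1)}.$$

If $|\log(h/h')|\le e^{-m}$, the triangle inequality and (3.5) give, for every sample,

$$|\mathrm{ISE}(h)^{1/2}-\mathrm{ISE}(h')^{1/2}|\le C\|K_h-K_{h'}\|_{L^2}\le Ch^{-d/2}\left(n^{-2}+T_k^{5/2}e^{-m}\right)=o(n^{-1/2}).$$

Together with (3.2) and Theorem 5, this proves (b). ∎

## 4. Proof of Theorem 4

Let $x_j$ be the first coordinate of $X_j$. The first step is a quantitative form of Kronecker's theorem for random points. Averaging a product of nonnegative periodic functions for this purpose goes back to Bohr and Jessen [1].

**LEMMA.** *Let $U$ be a bounded Borel set with $P(X_1\in U)>0$. Almost surely, the following holds for all large $k$. For any real $\varphi_1,\varphi_2,\dots$, every interval of length $T_k$ contains a $t$ such that $tx_j$ is within $\eta_k/2$ of $\varphi_j$, modulo 1, for all $j\le2^k$ with $X_j\in U$.*

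*Proof.* Put $m=2^k$ and $\zeta=\eta_k/2$, so that $T_k=\zeta^{-4m}$. Condition on $J=\{j\le m:X_j\in U\}$, which may be assumed nonempty. The coordinates of $x=(x_j)_{j\in J}$ are then independent, with a density bounded by a constant $C$. The same bound holds for the density of $q\cdot x$, for each nonzero $q\in\mathbb Z^J$.

The function $\chi(u)=(1-\operatorname{dist}(u,\mathbb Z)/\zeta)_+$ has mean $\zeta$, and its Fourier coefficients are nonnegative with sum 1. Hence

$$\prod_{j\in J}\chi(tx_j-\varphi_j)=\sum_{q\in\mathbb Z^J}\omega_qe^{2\pi iq\cdot(tx-\varphi)},$$

where $\omega_q\ge0$, $\sum\omega_q=1$, and $\omega_0\ge\zeta^m$. The average of this product over any interval of length $T_k$ is at least $\zeta^m-W$, where

$$W=\sum_{q\ne0}\omega_q\min\{1,(T_k|q\cdot x|)^{-1}\}.$$

Note that $W$ depends on neither the interval nor $\varphi$. Splitting according to whether $|q\cdot x|\le T_k^{-1/2}$ gives $EW\le(2C+1)\zeta^{2m}$. So $P(W\ge\zeta^m)\le(2C+1)\zeta^m$, which is summable in $k$. When $W<\zeta^m$, the product is positive somewhere in every such interval. ∎

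The set $F=\{f\ge\kappa\}$ is compact, and may be assumed nonempty. Let $U$ be the set of points within distance 1 of $F$. Given $h$, put $N=nh^d$ and partition $\mathbb R^d$ into half-open dyadic cubes with side in $(rh/4,rh/2]$. Call these *cells*, and call a cell *active* if it meets $F$. Color each cell by its lattice position modulo 9.

For large $n$, uniform continuity shows that a cell containing a point $x\in F$ has expected count at least $2c_0Nf(x)\ge c(\log n)^2$. Over all allowed $h$ there are only $O(n)$ active cells. By the Chernoff bound and the Borel–Cantelli lemma, almost surely for large $n$, the count $\nu$ of every active cell satisfies

$$\nu\ge c_0Nf(x)\ge36\quad\text{for every $x\in F$ in that cell.}\tag{4.1}$$

Fix a sample sequence for which this and the Lemma hold. The rest of the argument is deterministic, and the required size of $n$ does not depend on $h$ or $y$.

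Let $J$ index the observations in active cells, and let $\nu_j$ be the count of the cell containing $X_j$. For $j\in J\setminus J_\kappa$, set $y_j=\tilde f(X_j,h)$. Define

$$G_{kj}(t)=n^{-1}t^d\sum_{i=1}^nK^{[k]}(t(X_j-X_i)).$$

On $[1/h,2/h]$ we have $t\ge1$ and $t^d\le2^dn$. By (3.5) and the common compact support, $G_{kj}$ has Lipschitz constant at most $CnT_k^{5/2}$ there.

Starting from $t_{k(n)}=1/h$, numbers $t_k$, $k\ge k(n)$, will be constructed so that $0\le t_{k+1}-t_k\le T_k^{-3}$ and

$$|y_j-G_{kj}(t_k)|\le\varepsilon_k\nu_j/N,\qquad j\in J.\tag{4.2}$$

The bound on the steps keeps every $t_k$ in $[1/h,1/h+e^{-n}]$. For $k=k(n)$, (4.2) follows from (4.1) and the hypothesis on $y$.

Suppose that (4.2) holds for $k$, and write

$$y_j-G_{kj}(t_k)=z_j\varepsilon_k\nu_j/N,\qquad|z_j|\le1.$$

Assign a label to each of $X_1,\dots,X_n$ that lies in $U$. Its color is that of its cell. In an active cell, divide the observations as evenly as possible among the 36 groups. Give $X_j$ a score $s(j)$ nearest to $z_j-\bar z/2$, where $\bar z$ is the average of the $z_i$ in that cell. In other cells, groups and scores are arbitrary.

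Apply the Lemma to the interval $[\lambda_kt_k,\lambda_kt_k+T_k]$. It yields $t=t_{k+1}\in[t_k,t_k+T_k^{-3}]$ such that, whenever $X_i$ has label $\ell$, the number $\lambda_ktx_i$ is within $\eta_k/2$ of $\theta_\ell$ modulo 1. For $j\in J$ consider

$$\Sigma_j=\sum_{i=1}^n\psi(t(X_j-X_i))\,g_{\eta_k}(\lambda_kt(x_j-x_i)).$$

Only the cell of $X_j$ contributes to this sum, for the following reasons.

- If $X_i\notin U$, the factor $\psi$ vanishes once $n$ is large.
- If $X_i$ lies in another cell of the same color, some coordinate of $X_j-X_i$ exceeds $2rh$ in absolute value, and again $\psi$ vanishes.
- If $X_i\in U$ has another color, the second factor vanishes by (3.3).

Within the cell of $X_j$ the factor $\psi$ equals 1. The second factor is $s(j)+s(i)$, unless $X_i$ has the same label as $X_j$. There are at most $\lceil\nu_j/36\rceil\le\nu_j/18$ such exceptions, each changing the sum by at most 3. The cell average of $s(j)+s(i)$ is within $1/36$ of $(z_j-\bar z/2)+\bar z/2=z_j$. Therefore

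$$|\Sigma_j/\nu_j-z_j|\le\tfrac1{36}+\tfrac16<\tfrac14.$$

Since $G_{k+1,j}(t)=G_{kj}(t)+\varepsilon_k(th)^d\Sigma_j/N$,

$$|y_j-G_{k+1,j}(t_{k+1})|\le\left(\tfrac14+Ce^{-n}\right)\varepsilon_k\nu_j/N+CnT_k^{-1/2}.$$

Now $\nu_j/N\ge c_0\kappa$, $\varepsilon_k\ge c2^{-k}$, $n\le2^k$, and $T_k^{-1/2}\le4^{-2^k}$. So for large $n$ and every $k\ge k(n)$, the right side is at most $\varepsilon_k\nu_j/(2N)\le\varepsilon_{k+1}\nu_j/N$. This completes the induction.

Let $h'=1/\lim t_k$, which lies in $[(1-e^{-n})h,h]$. The $K^{[k]}$ converge uniformly to the continuous function $K$. Letting $k\to\infty$ in (4.2) therefore gives $\hat f(X_j,h')=y_j$. ∎

## 5. Proof of Theorem 5

Let $K$ vanish outside the ball of radius $R$ about the origin. Fix $h\in H_n$, and put $N=nh^d$ and

$$\xi(x,y)=K_h(x-y)-K_h*f(x),\qquad Z_j(h)=n^{-1}\sum_{i\ne j}\xi(X_j,X_i),$$

$$\Lambda=1+N^{-1}\max_j\#\{i:|X_i-X_j|\le2Rh\},\qquad Z^*=\max_j|Z_j|.$$

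Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For $u\in\mathbb R^n$, write $|u|$ for the Euclidean norm and $|u|_n^2=n^{-1}\sum_jw(X_j)u_j^2$. Let $B$ be the vector $(B_h(X_j))_{j\le n}$. Since $\hat f(X_j,h)-f(X_j)=Z_j+B_j+O(1/N)$,

$$\left|\mathrm{ASE}(h)^{1/2}-|Z+B|_n\right|\le C/N=o(M^{1/2})\tag{5.1}$$

uniformly on $H_n$.

Let $p\ge\log n$. Bernstein's inequality conditionally on $X_j$, together with $n^{1/p}\le e$, gives

$$\|\Lambda\|_p\le C(1+p/N),\qquad\|Z^*\|_p\le CpN^{-1/2}.\tag{5.2}$$

For $J\subset\{1,\dots,n\}$, let $A_h^J$ be the matrix whose $(j,i)$ entry is $n^{-1}K_h(X_j-X_i)1\{j\in J,\ i\notin J\}$. Its absolute row and column sums are at most $C\Lambda$, and hence so is its operator norm. Let $\sigma$ be a vector of independent fair signs, independent of the sample. If $u_j=u(X_j)$ for a bounded function $u$, and $\mathcal P$ is a finite set of pairs of bandwidths, then

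$$\|u\cdot Z(h)\|_p\le8\max_J\|u\cdot A_h^J\sigma\|_p,\tag{5.3}$$

$$\Big\|\max_{\mathcal P}|Z(h)-Z(h')|\Big\|_p\le8\max_J\Big\|\max_{\mathcal P}|(A_h^J-A_{h'}^J)\sigma|\Big\|_p.\tag{5.4}$$

To see this, note that $Z_j$ is four times the average, over all $J$, of $1\{j\in J\}\,n^{-1}\sum_{i\notin J}\xi(X_j,X_i)$. Apply the triangle inequality to this average. For fixed $J$, the summands indexed by $i\notin J$ are independent and centered given $(X_j)_{j\in J}$. Symmetrizing them costs a factor 2.

One more tool is needed. If $Q$ is a function of the sample and $Q^{(i)}$ does not depend on $X_i$, then

$$\|Q-EQ\|_p\le Cp\Big(\sum_i\|Q-Q^{(i)}\|_p^2\Big)^{1/2}.\tag{5.5}$$

This follows from Burkholder's [2] inequality $\|\sum d_i\|_p\le Cp\|(\sum d_i^2)^{1/2}\|_p$, $p\ge2$, because the martingale differences $d_i$ of $Q$ satisfy $\|d_i\|_p\le2\|Q-Q^{(i)}\|_p$.

Put $\mu=(M/n)^{1/2}$. By (3.1), $n^{-1}\le(nN)^{-1/2}\le C\mu$ and $\mu\le CM$. It will be shown that

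$$\big\||Z+B|_n^2-M\big\|_p+\|\mathrm{ISE}-M\|_p\le Cp^3\mu.\tag{5.6}$$

First, $|B|_n^2$ is an average of bounded independent variables with mean $S$ and variance at most $CS$. Bernstein's inequality gives $\||B|_n^2-S\|_p\le Cp\mu$, and so $\||B|_n^2\|_p\le CpM$.

Next take $u_j=w(X_j)B_j$. By (5.3), Khintchine's inequality, (5.2), and the Cauchy–Schwarz inequality,

$$\|n^{-1}u\cdot Z\|_p\le C(p/n)^{1/2}\big\|\Lambda|B|_n\big\|_p\le Cp^2\mu.$$

Now let $Q=|Z|_n^2$, whose mean is $(1-1/n)V=V+O(\mu)$. Put

$$Q^{(i)}=n^{-1}\sum_{j\ne i}w(X_j)[Z_j-\xi(X_j,X_i)/n]^2.$$

Since $|\xi|/n\le C/N$ and $n^{-1}\sum_j|\xi(X_j,X_i)|\le C\Lambda$,

$$|Q-Q^{(i)}|\le Cn^{-1}\left[(Z^*)^2+\Lambda(Z^*+N^{-1})\right].$$

By (5.2), the right side has $L^p$ norm at most $Cp^2n^{-1}N^{-1/2}$. So (5.5) gives $\|Q-EQ\|_p\le Cp^3\mu$. These three estimates bound the first term of (5.6).

For the second term, let $Y=\hat f-K_h*f$, so that

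$$\mathrm{ISE}=S+2\int YB_hwf+\int Y^2wf.$$

The middle integral is the centered average of the variables $\int K_h(x-X_i)B_hwf\,dx$. They are bounded, and have second moment at most $CS$ by Young's inequality. Its $L^p$ norm is therefore at most $Cp\mu$.

The last integral has mean $V$. Replacing $Y$ in it by $Y^{(i)}=Y-\xi(\cdot,X_i)/n$ changes it by

$$n^{-1}\int\xi(x,X_i)\left[2Y^{(i)}(x)+\xi(x,X_i)/n\right]w(x)f(x)\,dx.$$

Here $\|Y^{(i)}(x)\|_p\le CpN^{-1/2}$ for all $x$, and $\int|\xi(x,y)|wf\,dx\le C$ for all $y$. Minkowski's inequality, conditionally on $X_i$, bounds the $L^p$ norm of the change by $Cpn^{-1}N^{-1/2}$. Another use of (5.5) completes the proof of (5.6).

Finally take $p=m$, so that $p^3\mu/M\le1/m$. By Markov's inequality, at each $h\in\Gamma_n$ the relative errors in (5.6) exceed $Ce^3/m$ with probability at most $2e^{-3m}$. A union bound, the Borel–Cantelli lemma, and (5.1) finish the proof. ∎

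## 6. Proofs of Theorems 2 and 3

*Proof of Theorem* 2(a). By (2.1), Theorem 5 applies with $\gamma=1-2\alpha$. Put $m_l=2^ln^{\gamma/8}$ for $l\ge0$, and let $l^*$ be the first index with $m_{l^*}\ge n$.

Cover $H_n$ by $O(\log n)$ blocks $I=[h_0,2h_0]\cap H_n$ with $h_0\in H_n$. In a given block, let $N$ and $\Lambda$ refer to $h_0$. For each $l\le l^*$ choose a grid of at most $e^{m_l}$ points in $I$, and a map $\pi_l$ from $I$ to that grid with $|\log(h/\pi_lh)|\le e^{-m_l}$.

Since $K\in\mathcal K_\alpha$, if $h,h'\in[h_0,2h_0]$ and $|\log(h/h')|\le2e^{-q}$ with $q$ large, then

$$|K_h(z)-K_{h'}(z)|\le Cq^{-\alpha}h_0^{-d}\,1\{|z|\le2Rh_0\}.\tag{6.1}$$

Hence the operator and Hilbert–Schmidt norms of $D=A_h^J-A_{h'}^J$ satisfy

$$\|D\|_{\rm op}\le Cq^{-\alpha}\Lambda,\qquad\|D\|_{\rm HS}\le Cq^{-\alpha}(n\Lambda/N)^{1/2}.$$

Comparison with a Gaussian vector, followed by Gaussian concentration (see [7]), gives

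$$(E_\sigma|D\sigma|^q)^{1/q}\le C\left(\|D\|_{\rm HS}+q^{1/2}\|D\|_{\rm op}\right).$$

Apply this with $q=m_l$, conditionally on the sample, to the pairs $(\pi_lh,\pi_{l+1}h)$. There are at most $e^{3q}$ of them, so taking their maximum costs a factor $e^3$ in the conditional $L^q$ norm. Let $p=\log n$, which is at most $q$ for large $n$. Then (5.4) gives

$$\Big\|\sup_{h\in I}|Z(\pi_{l+1}h)-Z(\pi_lh)|_n\Big\|_p\le C\|\Lambda\|_p\,m_l^{-\alpha}\left[N^{-1/2}+(m_l/n)^{1/2}\right].$$

At the last level, (6.1) gives directly $|Z(h)-Z(\pi_{l^*}h)|_n\le C\Lambda n^{-\alpha}$. Summing over $l<l^*$, and using $\alpha<1/2$ and (5.2),

$$\begin{aligned}\Big\|\sup_{h\in I}|Z(h)-Z(\pi_0h)|_n\Big\|_p&\le C\left(1+\frac{\log n}N\right)\left(m_0^{-\alpha}N^{-1/2}+n^{-\alpha}\right)\\&\le C\left(m_0^{-\alpha}N^{-1/2}\log n+n^{-\alpha}\right).\end{aligned}$$

By (3.1) and (2.1), the last bound is $o(\inf_IM^{1/2})$, uniformly over the blocks. The supremum exceeds $e^3$ times this bound with probability at most $n^{-3}$. The Borel–Cantelli lemma, (3.2), and (5.1) now show that, almost surely and uniformly on $H_n$,

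$$\mathrm{ASE}(h)^{1/2}-\mathrm{ASE}(\pi_0h)^{1/2}=o(M(h)^{1/2}).$$

The coarsest grids together have at most $e^{2m_0}$ points. Theorem 5 and (3.2) complete the proof. ∎

*Proof of Theorem* 2(b). Take $K$ from (3.4) with Choice II. By (3.5), for every $k\ge2$,

$$|K(u)-K(v)|\le CT_k^{5/2}|u-v|+6\sum_{l\ge k}\varepsilon_l.\tag{6.2}$$

For small $|u-v|$, choose the largest $k$ with $T_k^5\le1/|u-v|$. The first term is then at most $C|u-v|^{1/2}$. Also $\log(1/|u-v|)\le5\log T_{k+1}\le C2^k$, while the second term is $O(2^{-\alpha k})$. Hence $K\in\mathcal K_\alpha$.

Suppose that (2.1) fails while $\Delta_n\to0$ in probability. By (h.1) and (3.2), along a subsequence there are nonrandom intervals $I_n=[(1-e^{-n})h_n,h_n]\subset H_n$ on which $M\le Cn^{-2\alpha}$. Pass to a further subsequence on which $\Delta_n\to0$ almost surely. Then, by (3.2), almost surely

$$\max_{I_n}\mathrm{ASE}\le Cn^{-2\alpha}\ \text{ eventually},\qquad\max_{I_n}\mathrm{ASE}-\min_{I_n}\mathrm{ASE}=o(n^{-2\alpha}).\tag{6.3}$$

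By (3.1), $nh_n^d\ge cn^{2\alpha}$, so Theorem 4 applies at $h_n$. Fix $\kappa>0$. Choose $h'\in I_n$ to realize $y_j=\tilde f(X_j,h_n)$ on $J_\kappa$, and put $e_j'=\hat f(X_j,h')-f(X_j)$. Choose $h''\in I_n$ to realize $y_j=\tilde f(X_j,h_n)\pm\rho_nf(X_j)$, with the sign of $e_j'$ (either sign if $e_j'=0$). Define $e_j''$ in the same way as $e_j'$. Then

$$(e_j'')^2\ge(e_j')^2+\rho_n^2f(X_j)^2,\qquad j\in J_\kappa.$$

For the remaining $j$, (6.1) gives $|e_j''-e_j'|\le C\Lambda n^{-\alpha}$, where $\Lambda$ refers to the left endpoint of $I_n$. By (5.2) with $p=\log n$, almost surely $\Lambda\le C$ for large $n$. The Cauchy–Schwarz inequality therefore gives

$$\mathrm{ASE}(h'')-\mathrm{ASE}(h')\ge\frac{\rho_n^2}n\sum_{j\in J_\kappa}f(X_j)^2w(X_j)-Cn^{-\alpha}\mathrm{ASE}(h')^{1/2}\left(1-\frac{\#J_\kappa}n\right)^{1/2}.$$

Since $\rho_n\ge cn^{-\alpha}$, almost surely

$$\liminf n^{2\alpha}[\mathrm{ASE}(h'')-\mathrm{ASE}(h')]\ge c\int_{\{f\ge\kappa\}}f^3w-C\,P(f(X_1)<\kappa)^{1/2},$$

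where $c$ and $C$ do not depend on $\kappa$. The right side is positive for small $\kappa$, which contradicts (6.3). ∎

*Proof of Theorem* 3. By (3.1), $M\ge cn^{-4/(d+4)}$ on $H_n$. Part (a) follows from Theorem 2(a), after decreasing $\alpha$ if necessary so that $2/(d+4)<\alpha<1/2$.

For symmetric kernels, Taylor's theorem gives $\sup|B_h|\le Ch^2$, so $M\le Cn^{-4/(d+4)}$ on $H_n$. Thus (2.1) fails at $\alpha=2/(d+4)$, and (b) follows from Theorem 2(b).

For (c), use Choice III with $\alpha<\alpha'<2/(d+4)$. Now $\log T_{k+1}\le Ck^22^k$ and $2^{-\alpha'k}\le C(k^22^k)^{-\alpha}$, so (6.2) again gives $K\in\mathcal K_\alpha$. Since every $K^{[k]}$ is symmetric, the inequality in (3.6) holds with $h_0^2$ in place of $h_0^\beta$. Its right side is then $O((\log n)^{1/2}n^{-2/(d+4)})$, which is $o(\rho_n)$ because $\rho_n\ge cn^{-\alpha'}$.

As in Section 3, Theorem 4 supplies a zero of ASE. By (3.7), it also supplies a bandwidth with $\mathrm{ASE}/M\ge cn^{4/(d+4)-2\alpha'}\to\infty$. The widths $\eta_k$ are those of Choice I, so the proof of Theorem 1(b), with $\gamma=d/(2d+8)$, gives the assertion about ISE. ∎

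## References

[1] Bohr, H., and Jessen, B. (1932). One more proof of Kronecker's theorem. *J. London Math. Soc.* **7** 274–275.

[2] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

[3] de la Peña, V. H., and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

[4] Einmahl, U., and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

[5] Hall, P. (1982). Limit theorems for stochastic measures of the accuracy of density estimators. *Stochastic Process. Appl.* **13** 11–25.

[6] Härdle, W., and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* **13** 1465–1481.

[7] Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[8] Marron, J. S. (1986). Convergence properties of an empirical error criterion for multivariate density estimation. *J. Multivariate Anal.* **19** 1–13.

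[9] Marron, J. S., and Härdle, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* **20** 91–113.

[10] Nolan, D., and Pollard, D. (1987). U-processes: Rates of convergence. *Ann. Statist.* **15** 780–799.

[11] Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

[12] Schoenberg, I. J. (1938). On the Peano curve of Lebesgue. *Bull. Amer. Math. Soc.* **44** 519.

[13] Sidon, S. (1932). Ein Satz über trigonometrische Polynome und seine Anwendung in der Theorie der Fourier-Reihen. *Math. Ann.* **106** 536–539.

[14] Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

[15] Vapnik, V. N. (1995). *The Nature of Statistical Learning Theory.* Springer, New York.

[16] Wegman, E. J. (1972). Nonparametric probability density estimation. II. A comparison of density estimation methods. *J. Statist. Comput. Simulation* **1** 225–245.
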